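\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Subspace Avoidance in Monotone Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebert and Ellerbrock proved that, for monotone cooperative games with costs of polynomial bit size, an $\alpha$-approximation for the prize-collecting coalition problem yields an $(\alpha+\varepsilon)$-approximation when the coalition must avoid a given linear subspace, for every fixed $\varepsilon>0$. We give a short, self-contained proof. It replaces their case analysis by two applications of a two-line exchange lemma.

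Under the same assumptions, the proof gives the ratio $\max\{\alpha,1+\varepsilon\}$. Hence, for every constant $\alpha>1$, subspace avoidance causes no loss in the approximation ratio.
\end{abstract}

\section{Introduction}

This note is about finding cheap coalitions in cooperative games.

\begin{definition}[Monotone game]
A \emph{cooperative game} $(P,c)$ assigns a cost $c(S)$ to each subset $S$ of a finite player set $P$, where $c(\emptyset)=0$. The subsets are called \emph{coalitions}. The game is \emph{monotone} if $S\subseteq T$ implies $c(S)\le c(T)$. In particular, its costs are then nonnegative.
\end{definition}

We identify a coalition with its incidence vector in $\mathbb R^P$, and abbreviate $\sum_{p\in S}\pi_p$ by $\pi(S)$.

The nucleolus can be computed by the sequence of linear programs of Maschler, Peleg and Shapley \cite{MPS}. To separate a cost allocation $\pi$ in one of these programs, one minimizes the excess $c(S)-\pi(S)$ over the coalitions outside a linear subspace $L$, spanned by the coalitions fixed so far. Adding the constant $\pi(P)$ turns the excess into the prize-collecting objective $c(S)+\pi(P\setminus S)$. This objective can often be approximated well without the constraint $S\notin L$, and the question is how much the constraint costs.

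\subsection{Related Work and Our Results}

K\"onemann and Toth \cite{KT}, building on Pashkovich \cite{Pash}, handle subspace avoidance for games with a suitable dynamic program. Ebert and Ellerbrock \cite[Section~3.2]{EE25} treat all monotone games with costs of polynomial bit size. They turn any $\alpha$-approximation for the unconstrained problem into an $(\alpha+\varepsilon)$-approximation for the constrained one, and ask whether the error is needed. Their later paper \cite{EE26} relates subspace avoidance to non-zero constraints.\footnote{As we recall it, \cite{EE26} also contains a reduction with arbitrarily small error, and shows that subspace avoidance can make \emph{exact} optimization harder for monotone games. Its text was not available to us, so our comparison is with the proof in \cite{EE25}.}

In Section~\ref{sec:main}, we reprove the theorem of \cite{EE25} under its original assumptions, with the ratio $\max\{\alpha,1+\varepsilon\}$. This removes the error for every constant $\alpha>1$. For $\alpha=1$, the two guarantees agree.

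The proof in \cite{EE25} works with the set $P'=\{p:\{p\}\notin L\}$ and an optimum coalition $S^*$. One procedure applies if $S^*\cap P'$ contains a player of small prize. Otherwise, a second procedure with two subcases reconstructs $S^*\cap P'$ exactly. Each procedure has its own feasibility argument and cost estimate.

We observe that nothing has to be reconstructed. It is enough to guess a set $A\subseteq S^*$ that contains the high-prize players of $S^*$ and \emph{itself avoids $L$}. Any superset of $A$ can then be made feasible by dropping at most one player outside $A$. This leaves one procedure and one estimate, and the set $P'$ is no longer needed.

We keep three devices from \cite{EE25}: guessing the most valuable players that $S^*$ omits, forcing players in or out by changing their prizes, and dropping a player to leave $L$. Our exchange lemma is elementary linear algebra; Lu, Xiao and Fang \cite[Lemma~11]{LXF} use the same observation for flow games. Paying for a discarded element with the slack on enumerated elements is a classical idea, see Khuller, Moss and Naor \cite{KMN} and Sviridenko \cite{Svi}. The proof of our theorem does not invoke any result of these papers.

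\section{Removing the Subspace Constraint}
\label{sec:main}

\subsection{The Two Prize-Collecting Problems}

We use the setting of \cite{EE25}. Since $c$ may be hard to evaluate, a solution comes with an upper bound $\lambda$ on the cost of its coalition.

\begin{problem}[\textsc{Prize-Collecting Coalition}]
\label{prob:pc}
The input is a game $(P,c)$ with prizes $\pi\in\mathbb R_{\ge0}^P$. Minimize the \emph{value} $\lambda+\pi(P\setminus S)$ over all pairs $(S,\lambda)$ with $S\subseteq P$ and $\lambda\ge c(S)$.
\end{problem}

\begin{problem}[\textsc{Subspace-Avoiding Prize-Collecting Coalition}]
\label{prob:sa}
The input also contains a linear subspace $L\subsetneq\mathbb R^P$. Solve Problem~\ref{prob:pc} subject to $S\notin L$.
\end{problem}

As usual, input numbers are rational and approximation algorithms run in polynomial time. The subspace is given by a spanning set, so membership can be tested by Gaussian elimination. As in \cite{EE25}, the bit size of the costs is bounded by a polynomial in the input size. For a constant $\alpha\ge 1$, we can therefore write down an integer
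\[
M\ >\ \alpha\cdot c(P)
\]
in polynomial time.\footnote{The polynomial need not be known if an $\alpha$-approximation for Problem~\ref{prob:pc} is at hand. Run it with uniform prizes $1,2,4,\dots$ until it returns a pair $(P,\lambda)$. This happens at the latest when the prize exceeds $\alpha c(P)$. Then take $M=\lceil\alpha\rceil\lceil\lambda\rceil+1$.}

\subsection{The Reduction}

All we need to know about $L$ is that at most one step towards a feasible coalition suffices to become feasible. We write $\triangle$ for the symmetric difference.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $X,Y\subseteq P$ with $Y\notin L$. Then $X\triangle D\notin L$ for some $D\subseteq X\triangle Y$ with $|D|\le1$.
\end{lemma}

\begin{proof}
Otherwise, $L$ contains $X$ and $X\triangle\{p\}$ for every $p\in X\triangle Y$, and thus the unit vectors of all these players. But $Y$ arises from $X$ by adding or subtracting these vectors, so $Y\in L$.
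\end{proof}

\begin{theorem}
\label{thm:main}
Let $\alpha\ge1$, and let $\ALG$ be an $\alpha$-approximation algorithm for Problem~\ref{prob:pc} on a family $\mathcal F$ of monotone games with costs of polynomial bit size. For every fixed integer $k\ge1$, the algorithm in Figure~\ref{fig:alg} is a $\max\{\alpha,1+\frac1k\}$-approximation algorithm for Problem~\ref{prob:sa} on $\mathcal F$. Given $M$, it calls $\ALG$ at most $(|P|+1)^{k+1}$ times.
\end{theorem}

\begin{figure}[H]
\begin{tcolorbox}[colback=gray!10,colframe=gray!50]
For all disjoint $B,Q\subseteq P$ with $|B|\le k$ and $|Q|\le1$:
\begin{description}
\item[Step 1:] Let $H\coloneqq\{p\in P\setminus B:\pi_p>\pi(B)/k\}$ and $A\coloneqq H\cup Q$.
\item[Step 2:] Run $\ALG$ with the prizes $\widehat\pi$ that equal $M$ on $A$, $0$ on $B$, and $\pi$ elsewhere. Let $(T,\lambda)$ be its output, and let $S\coloneqq T\setminus B$.
\item[Step 3:] Record $(S\setminus D,\lambda)$ for each $D\subseteq S$ with $|D|\le1$ and $S\setminus D\notin L$.
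\end{description}
Return a recorded pair of minimum value with respect to $\pi$.
\end{tcolorbox}
\caption{The reduction}
\label{fig:alg}
\end{figure}

\begin{proof}
There are at most $(|P|+1)^{k+1}$ iterations, and each takes polynomial time. Every recorded pair is feasible, because $\lambda\ge c(T)\ge c(S\setminus D)$ by monotonicity. It remains to exhibit one good recorded pair. Let $S^*\notin L$ be an optimum coalition, with value $\OPT=c(S^*)+\pi(P\setminus S^*)$.

\emph{Choice of $B$ and $Q$.}
Let $B$ consist of the $\min\{k,|P\setminus S^*|\}$ players of largest prize in $P\setminus S^*$, with ties broken arbitrarily. Any remaining player of $P\setminus S^*$ has prize at most $\pi(B)/k$, so $H\subseteq S^*$. Lemma~\ref{lem:exchange} for $(X,Y)=(H,S^*)$ gives $Q\subseteq S^*\setminus H$ with $|Q|\le1$ and $A=H\cup Q\notin L$. We have $A\subseteq S^*\subseteq P\setminus B$, and we consider the iteration for this pair $B,Q$.

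\emph{Choice of $D$.}
Under $\widehat\pi$, the solution $(P,c(P))$ has value $c(P)$, while a solution that omits a player of $A$ has value at least $M>\alpha c(P)$. Hence $A\subseteq T$, and so $A\subseteq S$. Lemma~\ref{lem:exchange} for $(X,Y)=(S,A)$ gives $D\subseteq S\setminus A$ with $|D|\le1$ and $S\setminus D\notin L$. Thus $(S\setminus D,\lambda)$ is recorded. Since $D$ is disjoint from $B$ and $H$, we have $\pi(D)\le\pi(B)/k$.

\emph{The value.}
Both $T$ and $S^*$ contain $A$, and both $S=T\setminus B$ and $S^*$ are disjoint from $B$. The guarantee of $\ALG$ therefore gives
\[
\lambda+\pi(P\setminus S)-\pi(B)
\ =\ \lambda+\widehat\pi(P\setminus T)
\ \le\ \alpha\big(c(S^*)+\widehat\pi(P\setminus S^*)\big)
\ =\ \alpha\big(\OPT-\pi(B)\big).
\]
As $0\le\pi(B)\le\OPT$, the value of the recorded pair is
\[
\lambda+\pi(P\setminus S)+\pi(D)
\ \le\ \alpha\big(\OPT-\pi(B)\big)+\big(1+\tfrac1k\big)\pi(B)
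\ \le\ \max\big\{\alpha,1+\tfrac1k\big\}\cdot\OPT.\qedhere
\]
\end{proof}

Part (a) of the following corollary is the theorem of Ebert and Ellerbrock \cite{EE25}.

\begin{cor}
\label{cor:ratios}
Under the assumptions of Theorem~\ref{thm:main}, Problem~\ref{prob:sa} on $\mathcal F$ admits
\begin{itemize}
\item[(a)] an $(\alpha+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$, and
\item[(b)] an $\alpha$-approximation algorithm if $\alpha>1$.
\end{itemize}
\end{cor}

\begin{proof}
Take $k=\lceil1/\varepsilon\rceil$ for (a), and $k=\lceil1/(\alpha-1)\rceil$ for (b).
\end{proof}

For $\alpha\ge\frac32$, the choice $k=2$ already preserves the ratio. This covers both applications in \cite{EE25}. There, the players are the non-root vertices of a metric graph, and $c(S)$ is the length of a shortest tour, or tree, that contains the root and $S$. These games are monotone. Problem~\ref{prob:pc} becomes prize-collecting TSP, which has a $1.599$-approximation \cite{BKN}, or prize-collecting Steiner tree, which has a $1.7994$-approximation \cite{AGHJM}.

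\begin{cor}[based on \cite{BKN,AGHJM}]
For these tour and tree games, Problem~\ref{prob:sa} can be approximated within $1.599$ and $1.7994$, respectively, with $O(|P|^3)$ calls to the unconstrained algorithm. \qed
\end{cor}

Better unconstrained ratios, such as that of Li \cite{Li} for prize-collecting TSP, carry over in the same way.

\section{Future Research Directions}

The exponent of the running time in Corollary~\ref{cor:ratios}(b) grows as $\alpha$ approaches $1$. It would be useful to know for which concrete games this can be avoided. Moreover, Theorem~\ref{thm:main} concerns a single separation step. It does not settle the question from \cite{EE25} of whether the happy nucleolus itself can be approximated within a constant factor.

\end{document}
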